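# Posterior Sampling and the Learnability of General Continuing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees on undiscounted reward in general history-dependent environments require fast recovery from mistakes. We give necessary and sufficient conditions, answering for countable classes a question of Ryabko and Hutter (2008). A countable class admits one policy with sublinear regret in every member if and only if each member has such a policy of its own and these policies can be chosen with a common support. Neither the speed of recovery nor the ease of telling environments apart plays any role. The learner is posterior sampling with resampling times set by independent coin flips. We also characterize almost sure convergence of the average reward. Consequences include a decision procedure for finite families of MDPs with irreversible actions, and a characterization of sublinear Bayesian regret under arbitrary priors.

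## 1 Introduction

An agent that interacts with an unknown environment and is never reset must live with the consequences of its experiments. Some consequences fade quickly, some outlast the agent's whole past experience, and some are permanent. A basic question of reinforcement learning (RL) is which classes of environments nevertheless allow one policy to earn the optimal long-run reward in every member.

For countable classes of history-dependent environments, much of the literature studies discounted value measured from the agent's current history (Lattimore and Hutter, 2011; Leike et al., 2016; Cohen et al., 2019). That criterion does not charge the agent for damage already done. For undiscounted reward, Hutter (2002) shows that Bayes-optimal policies tuned to a known horizon succeed whenever any horizon-dependent policies do. This does not identify the classes in which success is possible, and it does not give one policy for all horizons.

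The closest results are sufficient conditions. Ryabko and Hutter (2008) obtain almost sure convergence of the average reward in countable classes of *value-stable* environments. In these, recovery from any history of length $k$ costs $o(k)$, up to deviations of summable probability. Without a recovery rate, they attain only the optimal limit superior. They ask whether necessary and sufficient conditions can be found, whether uniformity over histories can be relaxed, and when countability can be dropped. Leike et al. (2016) prove sublinear regret for Thompson sampling when recovery is possible within an effective horizon of length $o(t)$.

Our starting point is Continuing PSRL (Xu, Dong and Van Roy, 2024). This version of posterior sampling (Thompson, 1933; Strens, 2000; Osband et al., 2013) decides when to draw a new model by flipping a coin. In the tabular analysis of Xu et al., a draw costs at most a constant, the reward averaging time. In a general environment, one draw may cost more than all the reward collected so far. We observe that random resampling handles this case too. If the coins rarely succeed, any given horizon is unlikely to fall within a recovery period. Because the coins ignore the data, we can also condition on the time of the last draw without disturbing the posterior.

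Several other ingredients have precedents. Venel (2015) switches at random times between increasingly accurate strategies in a known decision problem, and de Farias and Megiddo (2006) explore experts in randomly chosen phases. Leike et al. (2016) use convergence of the posterior martingale to analyze Thompson sampling. Tracking the set of consistent models is standard for qualitative objectives in multi-environment MDPs (Raskin and Sankur, 2014; van der Vegt et al., 2023). The need to rule out more rewarding alternatives is familiar from Graves and Lai (1997).

We characterize the countable classes that admit sublinear regret (Theorem 4.1) and those that admit almost sure optimality (Theorem 4.3). To our knowledge, these are the first exact conditions for either criterion in general environments. They cover classes with arbitrarily slow recovery and classes with traps. We also weaken value-stability and, for Bayesian regret, remove countability.

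## 2 Problem Formulation

Let $\mathcal A$ be a finite set of $A$ actions and $\mathcal O$ a finite set of observations. The history at time $t$ is $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$. An environment is a kernel $\nu(o\mid h,a)$, and a policy is a kernel $\pi(a\mid h)$. Rewards $R_{t+1}=r(H_{t+1})\in[0,1]$ are given by a known function. Unknown rewards are modeled as part of the observation. We write $\bar R_T=\frac1T\sum_{t<T}R_{t+1}$.

Let $\pi(h)$ and $\nu(h)$ be the products of the action and observation probabilities along $h$, so that $\mathbb P_{\pi,\nu}(H_t=h)=\pi(h)\nu(h)$. We call $\nu$ *consistent* with $h$ if $\nu(h)>0$. An agent with internal randomness is identified with the policy given by its conditional action probabilities. The policy $\pi\oplus_k\pi'$ follows $\pi$ before time $k$ and $\pi'$ from then on, with both reading the entire history.

The class $\mathcal M$ of environments is countable unless stated otherwise.

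**Regret.** Let $V_{\nu,T}(h)$ be the largest expected total reward obtainable in $\nu$ from history $h$ until time $T$. Let $Q_{\nu,T}(h,a)$ be the same quantity when the first action must be $a$, and put $\Delta_{\nu,T}(h,a)=V_{\nu,T}(h)-Q_{\nu,T}(h,a)\ge0$. Define

$$
\mathrm{Regret}_\nu(T,\pi):=V_{\nu,T}(\emptyset)-\mathbb E_{\pi,\nu}\sum_{t<T}R_{t+1}
=\mathbb E_{\pi,\nu}\sum_{t<T}\Delta_{\nu,T}(H_t,A_t). \tag{1}
$$

The second equality follows by telescoping. Regret *from $h$* is defined in the same way, with play started at $h$. A policy is *$\epsilon$-optimal* in $\nu$ if $\limsup_T\mathrm{Regret}_\nu(T,\pi)/T\le\epsilon$. The class is *learnable* if one policy is $0$-optimal in all its members.

**Almost sure optimality.** An environment has *gain* $\lambda_\nu$ if $\limsup_T\bar R_T\le\lambda_\nu$ almost surely under every policy, and $\bar R_T\to\lambda_\nu$ almost surely under some policy. A policy is *self-optimizing* if $\bar R_T\to\lambda_\nu$ almost surely in every $\nu\in\mathcal M$. This is the criterion of Ryabko and Hutter. Our results on regret do not assume that gains exist.

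**Masks.** A *mask* $U$ assigns a nonempty set $U(h)\subseteq\mathcal A$ to each history. A *$U$-policy* chooses only actions in $U(h)$, and $\pi_U$ chooses uniformly among them. The *support* of $\pi$ is the mask $h\mapsto\{a:\pi(a\mid h)>0\}$.

## 3 Posterior Sampling with Rare Resampling

We first describe what must be possible for an agent that knows the environment. The algorithm then transfers this ability to an agent that does not.

**Recoverability.** The following condition places no limit on how long recovery takes.

**Definition 3.1.** An environment is *$U$-recoverable* if, for every $k$ and $\epsilon>0$, it has an $\epsilon$-optimal $U$-policy that agrees with $\pi_U$ before time $k$.

A policy that recovers from random play also recovers from any other play within the mask.

**Lemma 3.2.** *Suppose $\pi'(a\mid h)\ge\alpha>0$ whenever $h$ has length less than $k$ and $a\in U(h)$. Then, for every $U$-policy $\pi$ and all $\nu$ and $T$,*
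$$\mathrm{Regret}_\nu(T,\pi\oplus_k\pi')\le\alpha^{-k}\,\mathrm{Regret}_\nu(T,\pi').$$

*Proof.* We have $(\pi\oplus_k\pi')(h)\le\alpha^{-k}\pi'(h)$ for every $h$. By (1), regret is the expectation of a nonnegative function of $H_T$ that does not depend on the policy. ∎

**Safe actions.** A suitable mask can be found by elimination.

**Definition 3.3.** Let $\mathcal S$ be a set of history-action pairs. A pair $(h,a)$ is *$\mathcal S$-safe* if, for every $\nu\in\mathcal M$ consistent with $h$ and every $\epsilon>0$, there is a policy that

- takes $a$ at $h$,
- afterwards uses only pairs in $\mathcal S$, almost surely in $\nu$, and
- is $\epsilon$-optimal in $\nu$ from $h$.

We call such a policy a *witness*. The set $\mathcal S$ is *self-supporting* if all its pairs are $\mathcal S$-safe.

Safety is monotone in $\mathcal S$, so there is a largest self-supporting set. It is obtained from the set of all pairs by deleting unsafe pairs repeatedly, transfinitely if necessary. Each test involves planning in one known environment at a time.

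**Recovery time.** Fix a prior $w$ with $w(\nu)>0$ for all $\nu\in\mathcal M$, and a mask $U$. Fix also $U$-policies $\pi_{\nu,t}$, called *plans*. The plan $\pi_{\nu,t}$ is used when $\nu$ is drawn at time $t$. Put

$$
\rho(t,T)=\frac1T\sum_\nu w(\nu)\sup_{U\text{-policies }\pi}\mathrm{Regret}_\nu(T,\pi\oplus_t\pi_{\nu,t}),
\qquad \rho(t)=\limsup_{T\to\infty}\rho(t,T).
$$

Both quantities lie in $[0,1]$. The *recovery time* $\tau(t)$ is the least integer $n>t$ such that $\rho(t,T)\le\rho(t)+1/(t+1)$ for all $T\ge n$. It is finite, but may grow arbitrarily fast.

### 3.1 The Algorithm

Write $w_t(\nu)\propto w(\nu)\nu(H_t)$ for the posterior.

> **Algorithm 1.** Input: prior $w$, plans $\pi_{\nu,t}$, and probabilities $p_t$ with $p_0=1$.
>
> For $t=0,1,2,\dots$:
> 1. Draw $X_t\sim\mathrm{Bernoulli}(p_t)$ independently.
> 2. If $X_t=1$, draw $\nu\sim w_t$ and make $\pi_{\nu,t}$ the current plan.
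> 3. Choose $A_t$ according to the current plan and observe $O_{t+1}$.

The resampling rule is that of Xu et al. (2024), with $p_t$ in the role of their $1-\gamma_t$. We require

$$
\sum_{t=0}^\infty p_t=\infty,\qquad \lim_{t\to\infty}\sum_{s=t}^{\tau(t)}p_s=0. \tag{2}
$$

Such probabilities always exist. Take $t_1=0$ and $t_{j+1}>\max_{t\le t_j}\tau(t)$. Set $p_{t_j}=1/j$, and $p_t=0$ at all other times. For $t_{j-1}<t\le t_j$, the second sum in (2) is then at most $1/j$.

## 4 Main Results

Our main theorem reduces learning to planning.

**Theorem 4.1.** *For a countable class $\mathcal M$, the following are equivalent.*

*(a) $\mathcal M$ is learnable.*

*(b) There are policies $(\pi_\nu)_{\nu\in\mathcal M}$, all with the same support, such that each $\pi_\nu$ is $0$-optimal in $\nu$.*

*(c) There is a mask $U$ such that every $\nu\in\mathcal M$ is $U$-recoverable.*

*(d) Some self-supporting set contains a pair $(\emptyset,a)$.*

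The case $U\equiv\mathcal A$ already goes beyond known results. It shows that a countable class is learnable as soon as each member allows eventual recovery from any finite stretch of play. The environments covered by the regret theorem of Leike et al. (2016) have this property: apply their theorem to random play followed by the discounted-optimal policy. Section 6 shows that the inclusion is strict.

The substantial implication is (c)⇒(a). It rests on the following bound, which also applies when recovery is only approximate.

**Theorem 4.2.** *Under (2), the policy $\pi$ of Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_\nu w(\nu)\,\mathrm{Regret}_\nu(T,\pi)\le\limsup_{t\to\infty}\rho(t).$$

Almost sure optimality requires more. Say that a policy *certifies* $\mu$ if, almost surely in $\mu$,

$$
\bar R_T\to\lambda_\mu
\quad\text{and}\quad
\frac{\nu(H_T)}{\mu(H_T)}\to0\ \text{ for every }\nu\in\mathcal M\text{ with }\lambda_\nu>\lambda_\mu. \tag{3}
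$$

**Theorem 4.3.** *A countable class of environments with gains admits a self-optimizing policy if and only if there are policies $(\pi_\mu)_{\mu\in\mathcal M}$, all with the same support, such that each $\pi_\mu$ certifies $\mu$.*

We record three consequences, proved in the appendix. For the first, call an environment $\nu$ with a gain *stable* if, for each $\epsilon>0$, there are policies $(\pi^\epsilon_{\nu,k})_{k\ge0}$ such that

$$
\lim_{n\to\infty}\ \sup_{\pi,\ \sigma\ge n}\ \mathbb P_\nu\Big(\sigma<\infty\ \text{ and }\ \sum_{t=\sigma}^{T-1}(\lambda_\nu-R_{t+1})>\epsilon T\ \text{ for some }T>\sigma\Big)=0. \tag{4}
$$

Here $\sigma$ is a stopping time, and play follows $\pi$ before $\sigma$ and $\pi^\epsilon_{\nu,\sigma}$ afterwards. Value-stability implies (4). Unlike value-stability, (4) involves no summability condition and allows recovery to be slow after unlikely observations.

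**Corollary 4.4.** *Every countable class of stable environments admits a self-optimizing policy.*

**Corollary 4.5.** *Consider $N$ finite MDPs with rational data, possibly multichain, that share their states, actions, reward function and initial state. Their learnability can be decided in time $2^{O(N)}$ times a polynomial in the input size. If their transition kernels have the same support, it can be decided in polynomial time.*

**Corollary 4.6.** *Let $\mathcal E$ be a random environment with an arbitrary Borel prior. Some policy $\pi$ satisfies $\mathbb E[\mathrm{Regret}_{\mathcal E}(T,\pi)]=o(T)$ if and only if there is a mask $U$ with the following property. For every $\epsilon>0$, there are a countably valued measurable label $Z=Z(\mathcal E)$ and $U$-policies $\pi_{z,k}$ such that, for all $k$,*
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[\sup_{U\text{-policies }\pi}\mathrm{Regret}_{\mathcal E}(T,\pi\oplus_k\pi_{Z,k})\Big]\le\epsilon .$$

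## 5 Analysis

Draw the true environment $\mathcal E$ from $w$ and run Algorithm 1. Unsubscripted probabilities and expectations refer to this joint law. Let $\mathcal F_t$ be generated by $H_t$, the models drawn up to and including time $t$, and the *entire* coin sequence $X=(X_s)_{s\ge0}$.

**Lemma 5.1.** *For every $\nu$ and $t$, we have $\mathbb P(\mathcal E=\nu\mid\mathcal F_t)=w_t(\nu)$. In particular, $w_t(\nu)$ converges almost surely.*

*Proof.* The coins are independent of $\mathcal E$. Given $X$, the joint probability of $\mathcal E=\nu$, $H_t=h$ and a given list of drawn models is $w(\nu)\nu(h)$ times a factor that does not depend on $\nu$. Bayes' rule gives the identity, and bounded martingales converge. ∎

Fix $T\ge1$, and let $\sigma=\sigma_T=\max\{t<T:X_t=1\}$ be the time of the last draw. This time depends on later coins, but on nothing else. The next lemma bounds the regret of the whole run in terms of this one draw.

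**Lemma 5.2 (Regret decomposition).**
$$
\frac1T\sum_\nu w(\nu)\,\mathrm{Regret}_\nu(T,\pi)\le
\mathbb E[\rho(\sigma,T)]+\sum_\nu\min\Big\{w(\nu),\sqrt{\mathbb E|w_T(\nu)-w_\sigma(\nu)|}\Big\}. \tag{5}
$$

*Proof.* Let $\mathcal G$ be generated by $X$ and $H_\sigma$, and let $\hat{\mathcal E}$ be the model drawn at time $\sigma$. Since $\sigma$ is a function of $X$, Lemma 5.1 shows that, given $\mathcal G$, the variables $\mathcal E$ and $\hat{\mathcal E}$ are independent with common law $w_\sigma$.

Let $u(\nu,\mu)\in[0,1]$ be the expected value of $\bar R_T$ when $H_\sigma$ is continued by the plan $\pi_{\nu,\sigma}$ in environment $\mu$. It includes the rewards already collected in $H_\sigma$. The algorithm keeps its plan at times $\sigma,\dots,T-1$, so

$$\mathbb E[\bar R_T]=\mathbb E[u(\hat{\mathcal E},\mathcal E)].$$

Given $X$, the algorithm is a $U$-policy $\pi^X$ and $\sigma$ is a constant. By the definition of $\rho$,

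$$
\mathbb E[u(\mathcal E,\mathcal E)\mid X]
=\sum_\nu w(\nu)\,\mathbb E_{\pi^X\oplus_\sigma\pi_{\nu,\sigma},\,\nu}[\bar R_T]
\ge\frac1T\sum_\nu w(\nu)V_{\nu,T}(\emptyset)-\rho(\sigma,T).
$$

Take expectations and subtract. The left side of (5) is then at most

$$
\mathbb E[\rho(\sigma,T)]+\mathbb E\big[u(\mathcal E,\mathcal E)-u(\hat{\mathcal E},\mathcal E)\big]
=\mathbb E[\rho(\sigma,T)]+\sum_\nu\mathbb E[\delta_\nu],
$$

where

$$
\delta_\nu=w_\sigma(\nu)\Big(u(\nu,\nu)-\sum_\mu w_\sigma(\mu)u(\nu,\mu)\Big).
$$

Clearly $|\delta_\nu|\le w_\sigma(\nu)$, so $\mathbb E|\delta_\nu|\le w(\nu)$.

For the other bound, suppose $w_\sigma(\nu)>0$, and let $\mathbb E'$ denote expectation given $\mathcal G$ and $\hat{\mathcal E}=\nu$. By Lemma 5.1 at time $T$,

$$
w_\sigma(\nu)u(\nu,\nu)=\mathbb E'[\mathbf 1\{\mathcal E=\nu\}\bar R_T]=\mathbb E'[w_T(\nu)\bar R_T].
$$

Also $\sum_\mu w_\sigma(\mu)u(\nu,\mu)=\mathbb E'[\bar R_T]$. Hence $\delta_\nu=\mathbb E'[(w_T(\nu)-w_\sigma(\nu))\bar R_T]$. Combining this with $|\delta_\nu|\le w_\sigma(\nu)=\mathbb P(\hat{\mathcal E}=\nu\mid\mathcal G)$ gives

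$$
\delta_\nu^2\le w_\sigma(\nu)\,\mathbb E'|w_T(\nu)-w_\sigma(\nu)|
\le\mathbb E\big[\,|w_T(\nu)-w_\sigma(\nu)|\ \big|\ \mathcal G\big].
$$

The outer inequality also holds when $w_\sigma(\nu)=0$, since then $\delta_\nu=0$. Taking expectations and applying Cauchy–Schwarz completes the proof. ∎

We now bound the two terms of (5). By (2) and the second Borel–Cantelli lemma, $\sigma_T\to\infty$ almost surely.

**First term.** Let $k_T=\min\{t:\tau(t)>T\}$. Then $k_T\le T$, and $k_T\to\infty$ because every $\tau(t)$ is finite. By (2),

$$\mathbb P(\sigma_T\ge k_T)\le\sum_{s=k_T}^{\tau(k_T)}p_s\to0 .$$

On the complementary event, $\tau(\sigma_T)\le T$, so $\rho(\sigma_T,T)\le\rho(\sigma_T)+1/(\sigma_T+1)$. The reverse Fatou lemma yields

$$\limsup_T\mathbb E[\rho(\sigma_T,T)]\le\limsup_t\rho(t).$$

**Second term.** For each $\nu$, the variables $w_T(\nu)$ and $w_{\sigma_T}(\nu)$ have the same almost sure limit. Thus $\mathbb E|w_T(\nu)-w_{\sigma_T}(\nu)|\to0$. The summands in (5) are dominated by $w(\nu)$, so their sum tends to zero.

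*Proof of Theorem 4.2.* Insert the two limits into (5). ∎

*Proof of Theorem 4.1.*

(a)⇒(b). Use the learning policy for every $\nu$.

(b)⇒(c). Let $U$ be the common support. There are finitely many histories of length less than $k$, so Lemma 3.2 applies to $\pi'=\pi_\nu$ with some $\alpha>0$. It shows that $\pi_U\oplus_k\pi_\nu$ is $0$-optimal in $\nu$.

(c)⇒(a). Let $\pi_{\nu,t}$ be the policy of Definition 3.1 for $k=t$ and $\epsilon=A^{-t}/(t+1)$. Lemma 3.2 with $\alpha=1/A$, together with the reverse Fatou lemma over $\nu$, gives $\rho(t)\le1/(t+1)$. By Theorem 4.2, $\sum_\nu w(\nu)\mathrm{Regret}_\nu(T,\pi)=o(T)$. All regrets are nonnegative and all weights are positive, so each regret is $o(T)$.

(a)⇒(d). Let $\pi$ learn $\mathcal M$, and put $\mathcal S=\{(h,a):\pi(h)\pi(a\mid h)>0\}$. This set contains a pair $(\emptyset,a)$. If $(h,a)\in\mathcal S$ and $\nu$ is consistent with $h$, the pair occurs with some probability $q>0$ under $\mathbb P_{\pi,\nu}$. By (1), taking $a$ and then following $\pi$ has regret from $h$ at most $\mathrm{Regret}_\nu(T,\pi)/q=o(T)$. This continuation stays in $\mathcal S$, so $\mathcal S$ is self-supporting.

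(d)⇒(c). Let $U(h)=\{a:(h,a)\in\mathcal S\}$ when this set is nonempty, and $U(h)=\mathcal A$ otherwise. Fix $\nu$. If $(h,a)\in\mathcal S$ and $\nu$ is consistent with $hao$, a witness for $(h,a)$ reaches $hao$ with positive probability. Hence $\mathcal S$ contains a pair at $hao$. By induction, every $U$-policy uses only pairs in $\mathcal S$, almost surely in $\nu$.

Each pair in $\mathcal S$ whose history is consistent with $\nu$ satisfies $\Delta_{\nu,T}(h,a)=o(T)$. Indeed, this quantity is at most the regret from $h$ of any witness, and the witness's $\epsilon$ is arbitrary.

Now follow $\pi_U$ at times $0,\dots,k$, and then follow an $\epsilon$-optimal witness for $(H_k,A_k)$. After modification on histories of probability zero, this is a $U$-policy. In (1), the terms with $t<k$ involve finitely many pairs and contribute $o(T)$. The remaining terms average the regrets of finitely many witnesses and contribute at most $(\epsilon+o(1))T$. Thus $\nu$ is $U$-recoverable. ∎

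### 5.1 Almost Sure Optimality

Algorithm 1 may enter infinitely many recovery periods along a single run. When certifying policies are available, finitely many draws suffice.

*Proof of Theorem 4.3.* Suppose $\pi$ is self-optimizing. If $\lambda_\nu>\lambda_\mu$, then $\mathbb P_{\pi,\mu}$ and $\mathbb P_{\pi,\nu}$ are mutually singular. Their likelihood ratio $\nu(H_T)/\mu(H_T)$ therefore tends to zero almost surely in $\mu$. So $\pi$ certifies every $\mu$.

For the converse, consider the following agent. At the start $\sigma$ of a round, it draws $\nu\sim w_\sigma$. It follows $\pi_\nu$ until the first time $t$ with $w_t(\nu)\le w_\sigma(\nu)/2$, and then starts a new round. Lemma 5.1 holds for this agent, with the coins omitted. Write $\mathbb P_\mu$ for the law given $\mathcal E=\mu$.

*There is a last round.* Under $\mathbb P_\mu$, the process $1/w_t(\mu)$ is a nonnegative supermartingale, so $\inf_tw_t(\mu)>0$ almost surely. By the maximal inequality, a round in which $\mu$ is drawn lasts forever with conditional probability at least $1/2$. Hence, for any $c>0$, the probability that the first $n$ rounds all start with $w_\sigma(\mu)\ge c$ and all end is at most $(1-c/2)^n$. Letting $n\to\infty$ and then $c\to0$ proves the claim.

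*The last model is certified.* Let $B$ be the event that the last round starts at history $h$ with model $\nu$. Countably many such events cover almost all runs, and we need only consider those of positive probability. Let $W$ be the event (3) with $\nu$ in the role of $\mu$.

The policies share their support and $\nu$ is consistent with $h$, so $h$ has positive probability under $\mathbb P_{\pi_\nu,\nu}$. Continuing from $h$ with $\pi_\nu$ therefore gives $W$ probability one in $\nu$. Hence $\mathbb P_\nu(B\setminus W)=0$. Since $w_\infty(\nu)=\mathbb P(\mathcal E=\nu\mid\mathcal F_\infty)$,

$$\mathbb E[w_\infty(\nu)\mathbf 1_{B\setminus W}]=w(\nu)\,\mathbb P_\nu(B\setminus W)=0 .$$

On $B$ we have $w_\infty(\nu)>0$. Thus $B\setminus W$ is null under $\mathbb P$, and so under every $\mathbb P_\mu$.

*Its gain is the true gain.* Almost surely under $\mathbb P_\mu$, on $B$ the ratio

$$\frac{\mu(H_t)}{\nu(H_t)}=\frac{w(\nu)\,w_t(\mu)}{w(\mu)\,w_t(\nu)}$$

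stays bounded away from zero. On $W$ this forces $\lambda_\mu\le\lambda_\nu=\lim_T\bar R_T$. The reverse inequality holds by the definition of gain. ∎

## 6 Examples

The following examples mark the limits of the theorems. In all of them the actions are $0$ and $1$, the environments are deterministic, and the observations carry no information beyond the rewards.

**Slow recovery.** This example is modeled on a counterexample of Ryabko and Hutter (2008). Fix any integer-valued function with $d(s)\ge2s$. Action $0$ at time $t$ pays $1/2$, unless action $1$ was taken at a time $s<t\le d(s)$, in which case it pays $0$. In environment $\nu_i$, for $i\in\mathbb N\cup\{\infty\}$, action $1$ at time $t$ pays $\mathbf 1\{t\ge i\}$.

In each $\nu_i$, any finite stretch of play followed by a suitable constant action has bounded regret. By Theorem 4.1, the class is learnable, however fast $d$ grows.

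In $\nu_\infty$, taking action $1$ at time $s\ge1$ forces $\bar R_{2s}\le1/4$. A run with $\bar R_T\to1/2$ therefore takes action $1$ finitely often, and it is also a run of $\nu_i$ for all large $i$. It follows that no policy certifies $\nu_\infty$, so no self-optimizing policy exists. It also follows that no deterministic policy learns the class. The hypotheses of Leike et al. (2016) fail as well: with an effective horizon of $o(t)$, the optimal discounted value in $\nu_\infty$ just after action $1$ tends to $0$ instead of $1/2$.

**The coins are needed.** Consider a single environment in which action $1$ pays $0$ and, when taken at time $s$, cancels all rewards through time $2s$. Otherwise action $0$ pays $n/(n+1)$, where $n$ counts the earlier uses of action $1$.

Here $V_{\nu,T}(\emptyset)/T\to1$, and the environment is recoverable by plans that act deterministically once adopted. With such plans and deterministic resampling times, the agent is deterministic. It either uses action $1$ finitely often, or has $\bar R_T\le1/2$ infinitely often. In both cases its regret is not $o(T)$. With the same plans and coins satisfying (2), its regret is $o(T)$. Venel (2015) exhibits a similar need for randomization.

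**Finite subclasses do not decide learnability.** Let $\mathcal T$ be a tree of finite sequences of natural numbers that has nodes of every length. Read the actions $0^{n_1}1\,0^{n_2}1\cdots$ as the sequence $n_1,n_2,\dots$. Environment $\nu_i$ pays $0$ until $i$ numbers are complete. It then pays $1$ forever if $(n_1,\dots,n_i)\in\mathcal T$, and $0$ forever otherwise.

Every finite subclass is learned by spelling out a long enough node. If $\mathcal T$ has an infinite branch, spelling it out learns the whole class. Conversely, a learning policy that is fed zero rewards must almost surely spell out a node of every length, so an infinite branch exists.

The set of trees with an infinite branch is not Borel (Kechris, 1995, Theorem 27.1), and $(\nu_i)_i$ depends continuously on $\mathcal T$. Hence learnability is not a Borel property of a sequence of environments. A quantifier over infinite objects, such as the one over masks in Theorem 4.1, is therefore unavoidable.

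**Countability cannot simply be dropped.** For $b\in\{0,1\}$ and $d:\mathbb N\to\mathbb N$, let $\nu_{b,d}$ pay $0$ until action $b$ has been taken throughout some interval $[k,k+d(k)]$, and $1$ forever after. The policy that takes $b$ with probability $1-2^{-t-1}$ at time $t$ has full support and is $0$-optimal in every $\nu_{b,d}$. So condition (b) holds with only two policies.

Now feed any policy zero rewards. For some $b$, the event that its actions are not eventually equal to $b$ has probability at least $1/2$. Choose $d(k)$ so large that, with probability at most $2^{-k-3}$, this event occurs and $b$ is taken throughout $[k,k+d(k)]$. In $\nu_{b,d}$, the policy then earns nothing with probability at least $1/4$. The class is not learnable.

## 7 Conclusion

For countable classes, the only obstacle to sublinear regret is the lack of a common set of permitted actions within which every environment can eventually be played well. Whenever such a set exists, posterior sampling with sufficiently rare random resampling succeeds. Almost sure optimality further requires that optimal play can rule out every more rewarding environment.

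These results are asymptotic, and in general the plans and the resampling schedule need not be computable. For uncountable classes we have characterized only Bayesian regret. Learning every member of such a class remains open.

## A Proof of Corollary 4.4

Fix $\mu$. For each $k\ge1$ we construct a policy that certifies $\mu$ and acts uniformly on $\mathcal A$ before time $k$. Drawing $k$ with probability $2^{-k}$ then gives a certifying policy with full support, and Theorem 4.3 applies.

Let $\nu_1,\nu_2,\dots$ list each environment with gain above $\lambda_\mu$ infinitely often. Choose $0<\epsilon_j<\min\{1/j,\lambda_{\nu_j}-\lambda_\mu\}$. Choose $n_j$ so that the supremum in (4), with $\epsilon=\epsilon_j$ and $n=n_j$, is at most $2^{-j}$ for both $\nu_j$ and $\mu$.

Set $\sigma_0=k$ and $\kappa_j=\max\{n_j,\ j(\sigma_{j-1}+1)\}$, and act uniformly before $\kappa_1$. Stage $j$ has two parts.

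1. *Experiment.* From time $\kappa_j$, follow $\pi^{\epsilon_j}_{\nu_j,\kappa_j}$ until the first time $T=\sigma_j$ at which $\sum_{t=\kappa_j}^{T-1}(\lambda_{\nu_j}-R_{t+1})>\epsilon_jT$.
2. *Recovery.* From time $\sigma_j$ until $\kappa_{j+1}$, follow $\pi^{\epsilon_j}_{\mu,\sigma_j}$.

If no environment has gain above $\lambda_\mu$, take $\epsilon_j=1/j$ and $\sigma_j=\kappa_j$.

In $\mu$, every experiment ends almost surely, since otherwise $\liminf_T\bar R_T\ge\lambda_{\nu_j}-\epsilon_j>\lambda_\mu$. In $\nu_j$, experiment $j$ starts and ends with probability at most $2^{-j}$. So the event that all experiments end has probability one in $\mu$ and probability zero in every environment of larger gain. This singularity gives the second condition in (3).

By Borel–Cantelli, almost surely in $\mu$ the event in (4) occurs during only finitely many recoveries. For large $j$ and $\kappa_j\le T\le\kappa_{j+1}$, split $\sum_{t<T}(\lambda_\mu-R_{t+1})$ at the times $\sigma_{j-1}$, $\kappa_j$ and $\min\{\sigma_j,T\}$. The four pieces are at most $T/j$, $\epsilon_{j-1}T$, $\epsilon_jT+1$ and $\epsilon_jT$, respectively. Thus $\liminf_T\bar R_T\ge\lambda_\mu$, which gives the first condition in (3). ∎

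*Comparison with value-stability.* That condition provides reference rewards whose averages tend to $\lambda_\nu$. After each history of length $k$, it provides a policy whose next $n$ rewards fall short of the reference by more than $d(k,\epsilon)+n\epsilon$ with probability at most $\varphi(n,\epsilon)$. Here $d(k,\epsilon)=o(k)$ and $\sum_n\varphi(n,\epsilon)<\infty$.

The inequality in (4) cannot hold for $T-k\le\epsilon k$. For large $k$, a union bound over the remaining $T$ bounds its probability by $\sum_{n>\epsilon k}\varphi(n,\epsilon/2)$, uniformly over histories. This tends to zero, so value-stable environments are stable.

## B Proof of Corollary 4.5

We use the following facts about finite MDPs (Puterman, 1994, Chapter 9). The optimal $T$-step value from a state $s$, divided by $T$, converges to the optimal average reward $g_\nu(s)$. A stationary policy attains this limit from every state, and $g_\nu$ is computable by linear programming.

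Summarize a history by $(s,C)$, where $s$ is its last state and $C$ is the set of MDPs consistent with it. Under each $\nu$, these summaries evolve as a finite MDP. Suppose that membership of $(h,a)$ in $\mathcal S$ depends only on the triple $(s,C,a)$, as it does for the set of all pairs.

For each $\nu$, restrict the summary MDP to the triples in $\mathcal S$. Then repeatedly remove triples that lead, with positive probability in $\nu$, to a summary with no remaining action. A pair in $\mathcal S$ is $\mathcal S$-safe exactly when, for every $\nu\in C$, two conditions hold:

- its triple survives this pruning;
- the expected optimal average reward of the next summary, in the pruned MDP, equals $g_\nu(s)$.

Safety therefore depends only on the triple, and it can be tested in time polynomial in the input size and the number of triples.

Each round of deleting unsafe pairs either removes a triple or reaches the largest self-supporting set. We then check condition (d) of Theorem 4.1. There are at most $2^N$ sets $C$, and only $C=\mathcal M$ is reachable when the supports coincide. ∎

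## C Proof of Corollary 4.6

Suppose $\pi$ has sublinear Bayesian regret. Let $U$ be its support, let $Z$ be constant, and take $\pi_{z,k}=\pi$. The constant in Lemma 3.2 does not depend on the environment, so the condition holds.

For the converse, fix $\epsilon$ and $k$. For each label with $w(z):=\mathbb P(Z=z)>0$, define the mixture environment $\nu_z$ by $\nu_z(h)=\mathbb E[\mathcal E(h)\mid Z=z]$. Expected reward is linear in these likelihoods, so for every policy $\pi$,

$$
\mathbb E[\mathrm{Regret}_{\mathcal E}(T,\pi)\mid Z=z]=\mathrm{Regret}_{\nu_z}(T,\pi)+c_z(T), \tag{6}
$$

where $c_z(T)=\mathbb E[V_{\mathcal E,T}(\emptyset)\mid Z=z]-V_{\nu_z,T}(\emptyset)\ge0$. The hypothesis thus gives $\sum_zw(z)c_z(T)\le(\epsilon+o(1))T$. For the countable family $(\nu_z)$ with plans $\pi_U\oplus_k\pi_{z,t}$, it also gives $\rho(t)\le\epsilon$ for all $t\ge k$.

By Theorem 4.2 and (6), Algorithm 1 has Bayesian regret at most $(2\epsilon+o(1))T$. It is a $U$-policy that agrees with $\pi_U$ before time $k$.

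Now let $\xi(h)=\mathbb E[\mathcal E(h)]$ be the overall mixture. As in (6), the Bayesian regret of any policy $\pi$ equals $\mathrm{Regret}_\xi(T,\pi)+c(T)$, where $c(T)\ge0$ does not depend on $\pi$. Since $\epsilon$ and $k$ were arbitrary, $c(T)=o(T)$ and $\xi$ is $U$-recoverable. Theorem 4.1, applied to the class $\{\xi\}$, gives a policy with $\mathrm{Regret}_\xi(T,\pi)=o(T)$. Its Bayesian regret is therefore $o(T)$. ∎
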